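\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gin}{\bar{\mathcal{G}}_1}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\title{Screening Rules for Overlapping Group Lasso\\ by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
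\maketitle

\begin{abstract}
Screening rules certify that some coefficients of a sparse regression problem
are zero before the problem is solved. Lee and Xing gave such a rule for group
lasso with arbitrary overlaps. Their derivation splits a subgradient among the
overlapping groups and locates the unknown dual solution by a projection. In
this paper, we prove their theorem without either step. We complete the square
in the objective and compare a minimizer with two other points: the same vector
with the tested group shrunk, and a multiple of the previous solution. The proof
is self-contained. It also avoids an intermediate condition of the original
derivation, which we show to be false in general.
\end{abstract}

\section{Introduction}

We give a short proof of the main theorem of \citet{lee2014}. The theorem
identifies groups of zero coefficients in the overlapping group lasso problem
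\begin{equation}
\label{eq:primal}
\min_{\bbeta}\; P_\lambda(\bbeta)\equiv
\frac12\|\by-\bX\bbeta\|_2^2+\lambda\,\Omega(\bbeta),
\qquad
\Omega(\bbeta)\equiv\sum_{\bg\in\G}\sqrt{n_\bg}\,\|\bbeta_\bg\|_2 .
\end{equation}
Here $\bX\in\R^{N\times J}$ is a design matrix, $\by\in\R^N$ is a response, and
$\lambda>0$. The groups $\bg\in\G$ are nonempty subsets of $\{1,\ldots,J\}$ of
sizes $n_\bg$, and they may intersect in any way. Given a solution at one
parameter $\lambda_0$, the theorem tests whether $\bg$ must vanish at another
parameter $\lambda$. The test involves only $\bg$ and the groups contained in it.

Safe screening began with \citet{elghaoui2012}, and the rule of Lee and Xing
builds on the dual polytope projection (DPP) method of \citet{wang2015dpp}.
Related rules are known for sparse group lasso \citep{wang2014,ndiaye2016} and
for tree-structured groups \citep{wang2015tree}; however, these restrict the
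pattern of overlaps. For arbitrary overlaps, \citet[Proposition~3.7]{bai2026}
recently proved the zero test that ignores subgroups and uses the exact dual
solution at $\lambda$. They lift the penalty to disjoint groups and compare the
signs of subgradients.

The key idea of our proof is to move a linear term, supplied by the solution at
$\lambda_0$, from the loss into the penalty. This leaves a penalized least
squares problem with the same minimizers. Its penalty is nonnegative and
vanishes on the whole ray through the old solution, so one point of that ray
bounds the residual. The test then says that shrinking $\bg$ saves more penalty
than it can cost in loss. Our contributions are the following.
\begin{enumerate}
\item We prove Theorem~1 of \citet{lee2014} in full, together with its primal
and sequential forms, by two comparisons of objective values. We need no
Lagrangian, subdifferential calculus, projection theorem, or dual solution at
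$\lambda$.
\item We give a two-variable counterexample to a condition on which the original
derivation depends. Our proof shows that the theorem is nevertheless correct.
\end{enumerate}
The whole proof consists of \S\ref{sec:main} and Appendix~\ref{app:dual}, and it
relies on no cited result.

\paragraph{Notation}
We obtain $\bbeta_\bg$ from $\bbeta$, and $\bX_\bg$ from $\bX$, by setting the
entries or columns outside $\bg$ to zero. They have the same norms as the
corresponding subvector and submatrix. The Frobenius norm is $\|\cdot\|_F$, and
$\bbeta^*(\lambda)$ is any minimizer of \eqref{eq:primal}; it need not be unique.

\section{Background: Screening via Dual Solutions}

The theorem is phrased in terms of the solution $\btheta^*(\lambda)$ of the dual
problem
\begin{equation}
\label{eq:dual}
\max_{\btheta}\; D_\lambda(\btheta)\equiv
\frac12\|\by\|_2^2-\frac12\|\by-\lambda\btheta\|_2^2
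\quad\text{subject to}\quad
\btheta^T\bX\bz\le\Omega(\bz)\ \text{ for all }\bz\in\R^J .
\end{equation}
Lee and Xing write the constraint as $\bX^T\btheta=\bv$, with $\bv$ a
subgradient of $\Omega$. The two forms agree.\footnote{The constraint in
\eqref{eq:dual} says that $\bX^T\btheta$ is a subgradient at $\bzero$.
Conversely, a subgradient $\bv$ at any $\bbeta$ satisfies
$\bv^T\bz\le\Omega(\bbeta+\bz)-\Omega(\bbeta)\le\Omega(\bz)$.}
Their derivation takes the following steps.
\begin{enumerate}
\item Obtain the dual problem and the Karush--Kuhn--Tucker conditions from a
Lagrangian.
\item Split $\bX_\bg^T\btheta^*(\lambda)$ into subgradients of $\bg$, of its
subgroups, and of the other groups that meet it, and deduce a condition for
$\bbeta^*_\bg(\lambda)=\bzero$.
\item Enclose $\btheta^*(\lambda)$ in a ball about $\btheta^*(\lambda_0)$ by the
nonexpansiveness of projections, and impose the condition on the whole ball.
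\end{enumerate}
Step~2 has a gap, which we describe in Appendix~\ref{app:example}.

Our substitutes for steps~2 and~3 have precedents. \citet[Lemma~2]{liu2010}
prove a zero test for $\bX=\mathbf{I}$, without subgroups, from the observation
that zeroing one group cannot increase the norm of another. Penalty inequalities
of this type also appear under the name of weak decomposability
\citep{vandegeer2012}. Our completed square is the familiar expression for the
duality gap, whose use in screening is due to \citet{fercoq2015}.
\citet{tran2025} relate the DPP ball to gap-based balls through a refined
Fenchel--Young inequality, and they interpret the ball of \citet{yamada2021} as
a rescaling of the primal vector. What we add is the observation that, after the
square is completed, shrinking and rescaling prove the full theorem directly.

\section{Overlapping Group Lasso Screening by Completing the Square}
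\label{sec:main}

For $\btheta\in\R^N$, define the tilted penalty
$S_{\btheta}(\bz)\equiv\Omega(\bz)-\btheta^T\bX\bz$. It is convex and positively
homogeneous, and $\btheta$ is feasible in \eqref{eq:dual} exactly when
$S_{\btheta}\ge0$. Expanding the squares shows that, for all $\bz$ and $\btheta$,
\begin{equation}
\label{eq:square}
P_\lambda(\bz)-D_\lambda(\btheta)
=\frac12\|\by-\lambda\btheta-\bX\bz\|_2^2+\lambda S_{\btheta}(\bz).
\end{equation}
Thus, for fixed $\btheta$, the vector $\bbeta=\bbeta^*(\lambda)$ minimizes the
right-hand side over $\bz$. We write
\[
\br\equiv\by-\lambda\btheta-\bX\bbeta
\]
for its residual in that problem. In \S\ref{sec:condition}, a first comparison
gives a condition for $\bbeta_\bg=\bzero$ in terms of $\|\br\|_2$. In
\S\ref{sec:rules}, a second comparison bounds $\|\br\|_2$.

\subsection{Screening Condition by Shrinking a Group}
\label{sec:condition}

Fix $\bg\in\G$, and let $\Gin=\{\bh\in\G\setminus\{\bg\}:\bh\subseteq\bg\}$. The
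statistic of Lee and Xing is
\begin{equation}
\label{eq:stat}
m_\bg(\btheta)\equiv\min_{\|\bw^{\bh}\|_2\le1}
\Bigl\|\bX_\bg^T\btheta-\sum_{\bh\in\Gin}\sqrt{n_\bh}\,\bw^{\bh}\Bigr\|_2 ,
\end{equation}
where each $\bh\in\Gin$ has its own vector $\bw^{\bh}$ supported on
$\bh$.\footnote{Their notation can also be read as requiring the $\bw^{\bh}$ to
be restrictions of a single vector. That can only increase the minimum, so our
theorems cover this reading as well.}
Let $\be$ be the vector inside the norm at a minimizing choice. By the
Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:linear}
\btheta^T\bX\bbeta_\bg
=\be^T\bbeta_\bg+\sum_{\bh\in\Gin}\sqrt{n_\bh}\,(\bw^{\bh})^T\bbeta_\bh
\le m_\bg(\btheta)\|\bbeta_\bg\|_2+\sum_{\bh\in\Gin}\sqrt{n_\bh}\,\|\bbeta_\bh\|_2 .
\end{equation}

Now replace $\bbeta$ by $\bbeta-t\bbeta_\bg$, where $0<t\le1$. The terms of
$\Omega$ that belong to $\bg$ and to $\Gin$ are multiplied by $1-t$. The other
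terms cannot grow, because no coordinate grows in absolute value. The linear
part of $S_{\btheta}$ changes by $t\,\btheta^T\bX\bbeta_\bg$. When we bound it by
\eqref{eq:linear}, the sums over $\Gin$ cancel, leaving
\[
S_{\btheta}(\bbeta-t\bbeta_\bg)\le
S_{\btheta}(\bbeta)-t\bigl(\sqrt{n_\bg}-m_\bg(\btheta)\bigr)\|\bbeta_\bg\|_2 .
\]
Meanwhile the residual becomes $\br+t\bX\bbeta_\bg$. Since $\bbeta$ minimizes
\eqref{eq:square}, the saving in penalty is at most the increase in loss:
\[
t\lambda\bigl(\sqrt{n_\bg}-m_\bg(\btheta)\bigr)\|\bbeta_\bg\|_2
\le t\,\br^T\bX\bbeta_\bg+\frac{t^2}{2}\|\bX\bbeta_\bg\|_2^2 .
\]
Divide by $t$, let $t\downarrow0$, and use
$\br^T\bX\bbeta_\bg\le\|\br\|_2\|\bX_\bg\|_F\|\bbeta_\bg\|_2$. We conclude that
\begin{equation}
\label{eq:condition}
\bbeta_\bg=\bzero\qquad\text{whenever}\qquad
m_\bg(\btheta)<\sqrt{n_\bg}-\|\bX_\bg\|_F\,\frac{\|\br\|_2}{\lambda}.
\end{equation}

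\subsection{Screening Rules by Rescaling a Solution}
\label{sec:rules}

We now take $\btheta=\btheta^*(\lambda_0)$ and put $\bb=\bbeta^*(\lambda_0)$.
These satisfy the usual relations
\begin{equation}
\label{eq:old}
\lambda_0\btheta=\by-\bX\bb,\qquad S_{\btheta}\ge0,\qquad S_{\btheta}(\bb)=0,
\end{equation}
which also follow from \eqref{eq:square} (see Appendix~\ref{app:dual}). Consider
the point $\bz=(\lambda/\lambda_0)\bb$. By \eqref{eq:old}, it has
$S_{\btheta}(\bz)=0$ and $\by-\lambda\btheta-\bX\bz=(1-\lambda/\lambda_0)\by$.
Comparing $\bbeta$ with $\bz$ in \eqref{eq:square}, we get
\begin{equation}
\label{eq:residual}
\frac12\|\br\|_2^2\le\frac12\|\br\|_2^2+\lambda S_{\btheta}(\bbeta)
\le\frac12\Bigl(1-\frac{\lambda}{\lambda_0}\Bigr)^2\|\by\|_2^2 .
\end{equation}
This gives the screening rule. The original assumption $\lambda<\lambda_0$ is
not needed.

\begin{theorem}[Lee and Xing]
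\label{thm:dual}
Let $\lambda,\lambda_0>0$, let $\btheta^*(\lambda_0)$ solve the dual problem at
$\lambda_0$, and let $\bg\in\G$. Every minimizer of \eqref{eq:primal} at
$\lambda$ has $\bbeta_\bg^*(\lambda)=\bzero$, provided that
\begin{equation}
\label{eq:rule}
\min_{\|\bw^{\bh}\|_2\le1}
\Bigl\|\bX_\bg^T\btheta^*(\lambda_0)-\sum_{\bh\in\Gin}\sqrt{n_\bh}\,\bw^{\bh}\Bigr\|_2
<\sqrt{n_\bg}-\|\bX_\bg\|_F\|\by\|_2
\Bigl|\frac1\lambda-\frac1{\lambda_0}\Bigr| .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:residual}, $\|\br\|_2/\lambda\le\|\by\|_2\,|1/\lambda-1/\lambda_0|$.
Hence \eqref{eq:rule} implies the inequality in \eqref{eq:condition}.
\end{proof}

The first relation in \eqref{eq:old} turns this into a rule that uses primal
solutions only.

\begin{theorem}[Lee and Xing]
\label{thm:path}
Let $\lambda_1,\ldots,\lambda_T>0$, let $2\le k\le T$, and let $\bg\in\G$. Every
minimizer at $\lambda_k$ has $\bbeta^*_\bg(\lambda_k)=\bzero$, provided that
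\[
m_\bg\Bigl(\frac{\by-\bX\bbeta^*(\lambda_{k-1})}{\lambda_{k-1}}\Bigr)
<\sqrt{n_\bg}-\|\bX_\bg\|_F\|\by\|_2
\Bigl|\frac1{\lambda_k}-\frac1{\lambda_{k-1}}\Bigr| .
\]
\end{theorem}

This is Theorem~\ref{thm:dual} with $(\lambda_0,\lambda)=(\lambda_{k-1},\lambda_k)$.
It contains Theorem~3 of \citet{lee2014} and, for $T=2$, their Theorem~2.

\paragraph{Remark}
The proof is unchanged if $\|\bX_\bg\|_F$ is replaced by the spectral norm, or
the numbers $\sqrt{n_\bh}$ by any positive weights. An exact solution at
$\lambda_0$ can also be dispensed with. For any feasible $\btheta$ and any
$\bz$, \eqref{eq:square} gives
$\|\br\|_2^2\le2\{P_\lambda(\bz)-D_\lambda(\btheta)\}$, and
\eqref{eq:condition} then yields a rule for arbitrary overlaps with the gap safe
radius of \citet{fercoq2015}.

\section{Conclusion}

In this paper, we derived the screening theorem of Lee and Xing from one
identity and two comparisons. Shrinking the tested group produces the left-hand
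side of the rule, and rescaling the previous solution produces the margin on the
right-hand side. The proof also explains why the rule counts only the groups
contained in the tested one. Their penalties fall in proportion to the
shrinkage, whereas the penalty of a partly overlapping group is only guaranteed
not to rise.

\appendix

\section{Dual Solution of Overlapping Group Lasso}
\label{app:dual}

We prove \eqref{eq:old}. A minimizer of $P_{\lambda_0}$ exists: after any
coordinates that lie in no group are eliminated by least squares, the objective
is continuous and coercive. Let $\bb$ be any minimizer, and define
$\btheta=(\by-\bX\bb)/\lambda_0$. By \eqref{eq:square}, $\bb$ minimizes
$\frac12\|\bX(\bz-\bb)\|_2^2+\lambda_0S_{\btheta}(\bz)$ over $\bz$. Comparing
$\bb$ with $\bb+t(\bz-\bb)$ and using the convexity of $S_{\btheta}$, we obtain
\[
\lambda_0\{S_{\btheta}(\bb)-S_{\btheta}(\bz)\}\le\frac t2\|\bX(\bz-\bb)\|_2^2,
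\qquad 0<t\le1 .
\]
Hence $S_{\btheta}(\bb)\le S_{\btheta}(\bz)$ for all $\bz$. The choices
$\bz=\bzero$ and $\bz=2\bb$ give $S_{\btheta}(\bb)=0$, so $S_{\btheta}\ge0$ and
$\btheta$ is feasible. For any feasible $\btheta'$, \eqref{eq:square} gives
\[
D_{\lambda_0}(\btheta')
=P_{\lambda_0}(\bb)-\frac{\lambda_0^2}{2}\|\btheta-\btheta'\|_2^2
-\lambda_0S_{\btheta'}(\bb)\le P_{\lambda_0}(\bb),
\]
with equality exactly when $\btheta'=\btheta$. Thus $\btheta$ is the unique dual
solution $\btheta^*(\lambda_0)$. \qed

\section{Counterexample to an Intermediate Condition}
\label{app:example}

This appendix is not used in our proof. Lee and Xing deduce their screening
condition from their display (3.12). That display asserts that
$\bbeta_\bg^*(\lambda)=\bzero$ if the minimum in \eqref{eq:stat} is below
$\sqrt{n_\bg}$ at $\btheta=\btheta^*(\lambda)$, when the sum is extended to
\emph{all} other groups that meet $\bg$ and the norm is taken over the
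coordinates in $\bg$.

Take $\bX=\mathbf{I}_2$, $\by=(3,2)^T$, $\lambda=1$, and the two groups
$\bg=\{1\}$ and $\bh=\{1,2\}$. The objective
\[
\tfrac12\|\by-\bbeta\|_2^2+|\beta_1|+\sqrt2\,\|\bbeta\|_2
\]
is strictly convex and has zero gradient at $(1,1)^T$. Therefore
$\bbeta^*=(1,1)^T$ and $\btheta^*=(2,1)^T$. The extended minimum is
\[
\min_{|s|\le1}|2-\sqrt2\,s|=2-\sqrt2<1=\sqrt{n_\bg},
\]
although $\beta_1^*\ne0$. So the restriction to subgroups, which Lee and Xing
introduce in order to test groups independently, cannot be dropped without
making the test unsafe.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2026)]{bai2026}
Bai, Y., Poon, C. and Liang, J. (2026).
Adaptive dimension reduction for overlapping group sparsity.
arXiv:2601.20697.

\bibitem[El~Ghaoui et~al.(2012)]{elghaoui2012}
El~Ghaoui, L., Viallon, V. and Rabbani, T. (2012).
Safe feature elimination in sparse supervised learning.
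\emph{Pacific Journal of Optimization} \textbf{8}, 667--698.

\bibitem[Fercoq et~al.(2015)]{fercoq2015}
Fercoq, O., Gramfort, A. and Salmon, J. (2015).
Mind the duality gap: safer rules for the Lasso.
In \emph{International Conference on Machine Learning}. arXiv:1505.03410.

\bibitem[Lee and Xing(2014)]{lee2014}
Lee, S. and Xing, E.~P. (2014).
Screening rules for overlapping group lasso.
arXiv:1410.6880.

\bibitem[Liu and Ye(2010)]{liu2010}
Liu, J. and Ye, J. (2010).
Fast overlapping group Lasso.
arXiv:1009.0306.

\bibitem[Ndiaye et~al.(2016)]{ndiaye2016}
Ndiaye, E., Fercoq, O., Gramfort, A. and Salmon, J. (2016).
GAP safe screening rules for sparse-group Lasso.
In \emph{Advances in Neural Information Processing Systems}. arXiv:1602.06225.

\bibitem[Tran et~al.(2025)]{tran2025}
Tran, T.-L., Elvira, C., Dang, H.-P. and Herzet, C. (2025).
One to beat them all: ``RYU'' -- a unifying framework for the construction of
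safe balls.
\emph{Open Journal of Mathematical Optimization} \textbf{6}, 1--16.
arXiv:2312.00640.

\bibitem[van~de Geer(2012)]{vandegeer2012}
van~de Geer, S. (2012).
Weakly decomposable regularization penalties and structured sparsity.
arXiv:1204.4813.

\bibitem[Wang et~al.(2015)]{wang2015dpp}
Wang, J., Wonka, P. and Ye, J. (2015).
Lasso screening rules via dual polytope projection.
\emph{Journal of Machine Learning Research} \textbf{16}, 1063--1101.
arXiv:1211.3966 (2012).

\bibitem[Wang and Ye(2014)]{wang2014}
Wang, J. and Ye, J. (2014).
Two-layer feature reduction for sparse-group Lasso via decomposition of convex
sets.
In \emph{Advances in Neural Information Processing Systems}. arXiv:1410.4210.

\bibitem[Wang and Ye(2015)]{wang2015tree}
Wang, J. and Ye, J. (2015).
Multi-layer feature reduction for tree structured group Lasso via hierarchical
projection.
In \emph{Advances in Neural Information Processing Systems}.

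\bibitem[Yamada and Yamada(2021)]{yamada2021}
Yamada, H. and Yamada, M. (2021).
Dynamic Sasvi: strong safe screening for norm-regularized least squares.
In \emph{Advances in Neural Information Processing Systems}. arXiv:2102.04108.

\end{thebibliography}

\end{document}
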